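\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}

\title{Exact convergence rates for the Hastings-Metropolis algorithm\\ on absorbed Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small probabilities in neutron transport can be estimated by running the Hastings-Metropolis algorithm on the trajectories of an absorbed Markov chain. Bachoc, Bachouch and Len\^otre proved that a class of such algorithms converges in total variation, without a rate and for the unconditioned law only. It is shown here that the rate is determined by the lower tail of the one-step acceptance probability. The constants in the upper and lower bounds depend neither on the law of the proposed length nor on the rarity of the conditioning event. An explicit necessary and sufficient condition for geometric ergodicity follows. For geometrically distributed lengths, the convergence is either geometric or polynomial with an exact exponent. Finally, the two algorithms used in the numerical experiments of these authors are treated: the one-dimensional one converges geometrically, while the error of the two-dimensional one after $T$ iterations is of exact order $1/T$.

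\medskip\noindent\textbf{R\'esum\'e.}
On d\'etermine la vitesse de convergence de l'algorithme de Hastings-Metropolis sur les trajectoires d'une cha\^ine de Markov absorb\'ee, \'eventuellement conditionn\'ee par un \'ev\'enement rare. Cette vitesse est donn\'ee par la queue inf\'erieure de la probabilit\'e d'acceptation. On en d\'eduit un crit\`ere d'ergodicit\'e g\'eom\'etrique et un exposant polynomial exact. Pour un mod\`ele neutronique plan, l'erreur apr\`es $T$ it\'erations est d'ordre $1/T$.
\end{abstract}

\section{Introduction}

A radiation shield is designed so that very few neutrons cross it. Assessing a shield by simulation therefore means estimating the probability of a rare event, which concerns the whole sequence of collisions of a particle. The interacting-particle method of \cite{GHM} reaches such an event through a sequence of levels. At each level, it runs $T$ Hastings-Metropolis iterations to sample a conditional law, and its cost is proportional to $T$. It is thus important to know how the sampling error decreases with $T$.

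Bachoc, Bachouch and Len\^otre \cite{BBL} adapted this method to trajectories of random finite length. Their main theorem \cite[Section 3.6]{BBL} concerns a chain whose transition density is bounded above and below, and whose absorption probability is bounded below. The instrumental kernel draws a new length from a law $\Theta$ and moves every point with a symmetric kernel $h$. The conclusion is convergence in total variation to the law of the chain. The theorem gives no rate. It also covers neither the conditional laws nor the kernels used in the numerical experiments of \cite{BBL}.

Qualitative convergence on spaces of varying dimension is known in great generality \cite{Tier,RR,BDGS}. Much less is known about rates. Geometric ergodicity has been proved for particular algorithms, for instance in \cite{GM}, and by Qin \cite{Qin} under general conditions when there are finitely many dimensions. Conditions under which a spectral gap is inherited from a reversible proposal are given in \cite{KR}. We shall see that the algorithm of \cite{BBL} often has no spectral gap. For independent proposals, the geometric case is characterized in \cite{MT,Wang}, and polynomial bounds are obtained in \cite{ALPW1,DJKW}. In the class of \cite{BBL}, however, the proposal is independent only when $h$ is constant. For general proposals, states with a small acceptance probability are known to slow down convergence \cite{RT,BJ}. The closest result to ours is the quantitative form of this obstruction due to Andrieu, Lee, Power and Wang \cite[Theorem 19]{ALPW2}. It has no general converse, since an algorithm may accept nearly every move and still converge slowly \cite{LZL}.

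This paper proves that the converse does hold for path sampling. Let $\Lambda(\eps)$ be the target probability of the trajectories from which a move is accepted with probability at most $\eps$. Let $d(T)$ be the largest total variation error after $T$ iterations, over initial laws bounded by twice the target. Our main result, Theorem \ref{th:main}, states that
\[
K^{-1}\Lambda(\eps)\,e^{-K\eps T}\ \le\ d(T)\ \le\ K\bigl(\Lambda(\eps)+e^{-\eps T/K}\bigr),\qquad 0<\eps\le 1/K .
\]
It also gives the rate from every fixed trajectory and characterizes geometric ergodicity. It holds for every $\Theta$, under the hypotheses of \cite{BBL} with $h$ bounded. This boundedness is used in the proof in \cite{BBL}, and our result is false without it. If $h$ is also bounded below, the theorem holds for the law conditioned on visiting a set $B$, with $K$ independent of $B$.

Two further results make the rate more explicit. When $\Theta$ is geometric, we find the critical parameter for geometric ergodicity. Below it, we prove that $d(T)=(\mathsf pT)^{-\alpha+o(1)}$, where $\mathsf p$ is the probability of visiting $B$ and $\alpha\in(0,\infty)$ does not depend on $B$ (Theorem \ref{th:exponent}). We also determine the rates of the two algorithms implemented in \cite{BBL} (Theorem \ref{th:neutron}).

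The main observation is that a trajectory and the same trajectory with one point removed have many accepted moves in common, even when both accept very rarely. The tools that turn this into a rate are classical: comparison along paths \cite{DSC}, here in a tree of partial configurations as in \cite{SJ}, and weak Poincar\'e inequalities \cite{RW,ALPW1}. Overlaps of transition kernels play a related role in the close coupling method \cite[Section 3.3]{ALPW2}.

Section \ref{sec:general} sets up these tools for a general Hastings-Metropolis kernel. Section \ref{sec:path} proves the main theorem, Section \ref{sec:exponent} establishes the polynomial exponent, and Section \ref{sec:neutron} treats the monokinetic particle.

\section{Acceptance Probability and Rate of Convergence}\label{sec:general}

\subsection{Reminder of the Hastings-Metropolis Algorithm}

Let $(E,\Pi)$ be a $\sigma$-finite measure space with measurable singletons. We write $dv$ for $\Pi(dv)$. Let $\pi$ be a probability measure with a positive finite density, also denoted $\pi$. Let $\kappa(u,v)$ be an instrumental density with $\int_E\kappa(u,v)\,dv\le1$. The missing mass corresponds to proposals outside $E$, which are rejected. Set
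\[
\bar\kappa(u,v)=\min\Bigl\{\kappa(u,v),\frac{\pi(v)\kappa(v,u)}{\pi(u)}\Bigr\},\qquad
A(u)=\int_E\bar\kappa(u,v)\,dv,\qquad \Lambda(\eps)=\pi(A\le\eps).
\]
The Hastings-Metropolis kernel is $\Gamma(u,dv)=\bar\kappa(u,v)\,dv+(1-A(u))\delta_u(dv)$. Since $\pi(u)\bar\kappa(u,v)$ is symmetric, $\Gamma$ is a self-adjoint contraction of $L^2(\pi)$, whose norm is denoted $\|\cdot\|$. With $\|\mu-\nu\|_{TV}=\sup_F|\mu(F)-\nu(F)|$, we study the nonincreasing sequences
\[
d_u(T)=\|\Gamma^T(u,\cdot)-\pi\|_{TV},\qquad d(T)=\sup_{\mu\le2\pi}\|\mu\Gamma^T-\pi\|_{TV},
\]
where $\mu$ ranges over probability measures. We call $\Gamma$ \emph{geometrically ergodic} if there is $r<1$ such that $d_u(T)=O(r^T)$ for $\pi$-almost every $u$.

A function $\psi:[1,\infty)\to(0,\infty)$ is called \emph{moderate} if it is nonincreasing and $\psi(2t)\ge c\,\psi(t)$ for some $c>0$ and all $t$. Negative powers of $t$ are moderate, and every moderate function is bounded below by a multiple of such a power.

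\subsection{An Upper Bound Obtained by Pruning}

Define the overlap of two states and, for a bounded function $f$, its energy by
\[
J(u,u')=\int_E\bar\kappa(u,v)\wedge\bar\kappa(u',v)\,dv,\qquad \cD(f)=\|f\|^2-\|\Gamma f\|^2 .
\]

\begin{lmm}\label{lem:overlap}
The function $e(u)=\int\Gamma(u,dv)\,(f(u)-\Gamma f(v))^2$ satisfies $\int e\,d\pi=\cD(f)$ and
\[
J(u,u')\,(f(u)-f(u'))^2\le2e(u)+2e(u').
\]
\end{lmm}
\begin{proof}
Expanding the square gives $\int e\,d\pi=\|f\|^2-2\langle f,\Gamma^2f\rangle+\|\Gamma f\|^2=\cD(f)$. For the second claim, integrate the inequality $(f(u)-f(u'))^2\le2(f(u)-\Gamma f(v))^2+2(f(u')-\Gamma f(v))^2$ against $\bar\kappa(u,v)\wedge\bar\kappa(u',v)\,dv$.
\end{proof}

\begin{dfntn}
A \emph{pruning} consists of a measurable set of roots $R\subset E$ and a measurable map $\sigma:E\setminus R\to E$ with the following two properties. The iterates of every $u$ reach $R$ after a finite number $\tau(u)$ of steps. There are numbers $\omega_i$, with $\Omega=\sum_{i\ge0}\sqrt{\omega_i}<\infty$, such that for all $i\ge0$ and all measurable $F$,
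\begin{equation}\label{eq:mass}
\pi\{u:\tau(u)\ge i,\ \sigma^iu\in F\}\le\omega_i\,\pi(F).
\end{equation}
\end{dfntn}

\begin{prpstn}\label{prop:upper}
Consider a pruning, a measurable $\zeta:E\to[0,\infty)$ and $K_1\ge1$ such that
\begin{align}
\zeta(u)\wedge\zeta(u')&\le K_1J(u,u')&&\text{for all }u,u'\in R,\label{eq:R}\\
\int_{E\setminus R}\bigl(\zeta(u)\wedge\zeta(\sigma u)\bigr)\bigl(f(u)-f(\sigma u)\bigr)^2\,\pi(du)&\le K_1\cD(f)&&\text{for all bounded }f.\label{eq:E}
\end{align}
Then, with $K_0=4K_1\Omega^2$,
\[
d(T)\le K_0\,\pi(\zeta\le\eps)+2e^{-\eps T/(2K_0)}\qquad(0<\eps\le1,\ T\ge0).
\]
Moreover, if $\psi$ is moderate and $\pi(\zeta\le1/t)=O(\psi(t))$, then $d(T)=O(\psi(T))$.
\end{prpstn}

By Lemma \ref{lem:overlap} and \eqref{eq:mass}, condition \eqref{eq:E} holds, with the constant $2K_1(1+\omega_1)$, as soon as
\begin{equation}\label{eq:Eprime}
\zeta(u)\wedge\zeta(\sigma u)\le K_1J(u,\sigma u)\qquad\text{for all }u\notin R.
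\end{equation}

\begin{proof}
Let $|f|\le1$. Put $R_\eps=R\cap\{\zeta>\eps\}$, and let $\bar f$ be the $\pi$-mean of $f$ over $R_\eps$, or $0$ if this set is null. Define
\[
\nabla(u)=\begin{cases}|f(u)-\bar f|\,\one_{R_\eps}(u),&u\in R,\\
|f(u)-f(\sigma u)|\,\one\{\zeta(u)\wedge\zeta(\sigma u)>\eps\},&u\notin R.\end{cases}
\]
If $\pi(R_\eps)>0$, then \eqref{eq:R} and Lemma \ref{lem:overlap} give
\[
\int_R\nabla^2\,d\pi=\frac1{2\pi(R_\eps)}\iint_{R_\eps^2}(f(u)-f(u'))^2\,\pi(du)\pi(du')\le\frac{2K_1}{\eps}\cD(f).
\]
Together with \eqref{eq:E}, this yields $\|\nabla\|^2\le3K_1\cD(f)/\eps$ in all cases.

Let $G$ be the set of $u$ such that $\zeta(\sigma^iu)>\eps$ for $0\le i\le\tau(u)$. By \eqref{eq:mass}, $\pi(G^c)\le\Omega^2\pi(\zeta\le\eps)$. On $G$ we have $|f(u)-\bar f|\le\sum_{i\le\tau(u)}\nabla(\sigma^iu)$. Minkowski's inequality and \eqref{eq:mass} then give $\|(f-\bar f)\one_G\|\le\Omega\|\nabla\|$. Since $|f-\bar f|\le2$, we obtain the weak Poincar\'e inequality
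\begin{equation}\label{eq:WPI}
\operatorname{Var}_\pi(f)\le\frac{K_0}{\eps}\cD(f)+K_0\,\pi(\zeta\le\eps).
\end{equation}

For $|f|\le1$ and $\pi(f)=0$, this reads $\|\Gamma f\|^2\le(1-\eps/K_0)\|f\|^2+\eps\,\pi(\zeta\le\eps)$. This class of functions is stable under $\Gamma$. Hence the supremum $V(T)$ of $\|\Gamma^Tf\|^2$ over the class satisfies
\begin{equation}\label{eq:rec}
V(T+T')\le e^{-\eps T'/K_0}V(T)+K_0\,\pi(\zeta\le\eps).
\end{equation}
If $\mu\le2\pi$, both $f_1=d\mu/d\pi-1$ and $f_2=\one_F-\pi(F)$ belong to the class, and $\mu\Gamma^{2T}(F)-\pi(F)=\langle\Gamma^Tf_1,\Gamma^Tf_2\rangle$. Thus $d(2T)\le V(T)$, and the first claim follows from \eqref{eq:rec} and $V(0)\le1$.

For the second claim, let $\psi(2t)\ge c\,\psi(t)$ and choose $x$ with $e^{-x/K_0}\le c/2$. For $T\ge x$, inequality \eqref{eq:rec} with $T'=T$ and $\eps=x/T$ gives
\[
\frac{V(2T)}{\psi(2T)}\le\frac12\,\frac{V(T)}{\psi(T)}+O(1).
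\]
So $V/\psi$ is bounded along powers of two, and by monotonicity it is bounded.
\end{proof}

\subsection{Lower Bounds and Fixed Starting Points}

Part (1) below is a variant of \cite[Theorem 19]{ALPW2}.

\begin{prpstn}\label{prop:lower}
\begin{enumerate}
\item Let $0<\eps\le c/2$. If $A\le\eps$ on a set $F$ with $\pi(F)\le1-c$, then $d(T)\ge c\,\pi(F)e^{-4\eps T/c}$.
\item Suppose that $A(u)>0$ and that $M_u=\sup_v\bar\kappa(v,u)/(\pi(u)A(u))$ is finite. Then
\[
d_u(2T)\le(1-A(u))^T+M_u\,d(T).
\]
\item For such a $u$, there is $c_u>0$ with the following property. If $u\notin F$, and $A(v)$ and $\bar\kappa(v,u)$ are at most $c_u/T$ for all $v\in F$, then $d_u(T)\ge\pi(F)/2$.
\end{enumerate}
\end{prpstn}
\begin{proof}
(1) Let $f=\one_F-\pi(F)$. Then $\|f\|^2\ge c\,\pi(F)$ and $\langle f,f-\Gamma f\rangle=\int_F\Gamma(u,F^c)\,\pi(du)\le\eps\,\pi(F)$. Jensen's inequality for the spectral measure of $f$ gives $\langle f,\Gamma^{2T}f\rangle\ge(1-\eps/c)^{2T}\|f\|^2$. The left side equals $\mu\Gamma^{2T}(F)-\pi(F)$ for $\mu=(1+f)\pi$, so it is at most $d(T)$. Finally, $1-x\ge e^{-2x}$ on $[0,1/2]$.

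(2) The first accepted proposal has a law $\nu$ that does not depend on the time of acceptance, and $d\nu/d\pi=\bar\kappa(\cdot,u)/(\pi(u)A(u))\le M_u$. As $\pi+(\nu-\pi)/M_u$ is a probability measure bounded by $2\pi$, we have $\|\nu\Gamma^T-\pi\|_{TV}\le M_u\,d(T)$. The first acceptance occurs after time $T$ with probability $(1-A(u))^T$, and the claim follows.

(3) By reversibility, $\Gamma^T(u,\cdot)=(1-A(u))^T\delta_u+\phi_T\pi$, where $\phi_0=0$ and
\[
\phi_{T+1}=\Gamma\phi_T+(1-A(u))^T\,\bar\kappa(\cdot,u)/\pi(u).
\]
Summing a geometric series gives $\phi_T\le M_u$, whence $\Gamma\phi_T\le\phi_T+M_uA$. Therefore $\phi_T(v)\le T\,(M_uA(v)+\bar\kappa(v,u)/\pi(u))$. This is at most $1/2$ on $F$ if $c_u$ is small enough.
\end{proof}

\section{Rate of Convergence for Path Sampling}\label{sec:path}

\subsection{Definition of the Absorbed Chain and of the Instrumental Kernel}

Let $S$ be a standard Borel space with an atomless probability measure $\lambda$, and write $dx$ for $\lambda(dx)$. The chain starts at $o\in S$. From $x$, it moves according to the density $p(x,\cdot)$, or is absorbed with probability $P(x)=1-\int p(x,y)\,dy$.

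A trajectory is an element of the disjoint union $\mathcal X=\bigsqcup_{n\ge0}S^n$, where $S^0=\{\varnothing\}$, equipped with $\Pi=\sum_n\lambda^{\otimes n}$. We write $|u|=n$ for $u\in S^n$, we set $u_0=o$, and we denote concatenation by juxtaposition. For $|u|=n$ and $|v|=k$, the density of the chain and the instrumental density are
\[
\gamma(u)=P(u_n)\prod_{i=1}^np(u_{i-1},u_i),\qquad
\kappa(u,v)=\Theta_k\prod_{i=1}^{n\wedge k}h(u_i,v_i)\prod_{n<i\le k}g(v_i).
\]
Here $\Theta$ is a probability law with $\Theta_k>0$ for all $k\ge0$, $h$ is a symmetric transition density on $S$, and $g$ is a probability density on $S$. Throughout Sections \ref{sec:path} and \ref{sec:exponent} we assume that, for some $L\ge2$,
\begin{itemize}
\item[(H1)] $1/L\le p\le L$ and $P\ge1/L$;
\item[(H2)] $h\le L$, $g\le L$, and $g>0$ almost everywhere.
\end{itemize}
We put $\rho=1-1/L$ and fix $\delta\in(0,1]$ such that $\lambda(g<\delta)\le1/(4L)$.

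In \cite{BBL}, $S$ is a sphere, (H1) is part of the definition of the chain, and $g=h(b,\cdot)$ for a fixed point $b$. The strong irreducibility of $h$ assumed there makes $g$ positive almost everywhere. An upper bound on $h$ is not listed in the theorem of \cite{BBL}, but is used in its proof. We need no topology on $\mathcal X$, so the topological claim admitted in \cite{BBL} plays no role here.

We consider two targets.
\begin{itemize}
\item In the \emph{free case}, $E=\mathcal X$ and $\pi=\gamma$.
\item In the \emph{conditioned case}, $B\subset S$ has measure $\beta=\lambda(B)>0$, $E$ is the set $E_B$ of trajectories with $u_i\in B$ for some $i\ge1$, and $\pi=\gamma(\cdot\mid E_B)$. In this case we also assume
\item[(H3)] $h\ge1/L$ and $g\ge1/L$.
\end{itemize}
The level sets of the objective functions used in \cite{BBL} are events of the type $E_B$.

The formula for $\bar\kappa$ is the same in both cases. For $u\in\mathcal X$, we set
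\[
a_k(u)=\int_{S^k}\bar\kappa(u,v)\,dv,\qquad A^0(u)=\sum_{k\ge0}a_k(u),\qquad
w(u)=\frac{\gamma(u)}{\Theta_{|u|}\prod_{i\le|u|}g(u_i)}.
\]
Thus $A^0$ is the acceptance probability of the free case, and $w(u)=\gamma(u)/\kappa(\varnothing,u)$. In this section, $\lesssim$ and $\asymp$ denote comparison up to constants depending only on $L$ and $\delta$.

\subsection{Pruning of the Trajectories}

In the free case, let $R=\{\varnothing\}$ and let $\sigma$ delete the last point. In the conditioned case, let $R$ be the set of one-point trajectories in $E_B$. Let $\sigma$ delete the last point if the remaining trajectory belongs to $E_B$, and the penultimate point otherwise.

\begin{prpstn}\label{prop:pruning}
In both cases, $(R,\sigma)$ is a pruning with $\omega_i=L^3(i+1)\rho^i$.
\end{prpstn}
\begin{proof}
Since $\int p(x,y)\,dy\le\rho$ and $P\ge1/L$, we have for every trajectory $y$
\begin{equation}\label{eq:extend}
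\int_{S^i}\gamma(yy')\,dy'\le L\rho^i\gamma(y).
\end{equation}
This settles the free case.

In the conditioned case, $\sigma$ first deletes the points that follow the first visit to $B$, and then those that immediately precede it. So if $\sigma^iu=yx$ with $x\in S$, then $u=yy'xy''$ with $|y'|+|y''|=i$. Fix one of the $i+1$ possible values of $|y'|$. The factor $p(\cdot,x)$ in $\gamma(u)$ is at most $L^2$ times the corresponding factor in $\gamma(yx)$. After this replacement, integration over $y'$ and $y''$ gives at most $L^3\rho^i\gamma(yx)$.
\end{proof}

\subsection{Common Moves of Neighbouring Trajectories}

The next proposition is the main step. The acceptance probabilities of $u$ and $\sigma u$ may be arbitrarily small. Their ratio may be arbitrary too, since nothing is assumed about $\Theta_n/\Theta_{n-1}$.

\begin{prpstn}\label{prop:edge}
In both cases, \eqref{eq:R} and \eqref{eq:E} hold with $\zeta=A$ and $K_1\lesssim1$.
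\end{prpstn}
\begin{proof}
\emph{Conditioned case.} Let $u$ and $u'$ share their first $j$ points and have lengths in $\{j,j+1,j+2\}$. By (H1)--(H3), for every $v$,
\[
\gamma(u)\asymp\gamma(u'),\qquad\kappa(u,v)\asymp\kappa(u',v),\qquad
\frac{\kappa(v,u)}{\Theta_{|u|}}\asymp\frac{\kappa(v,u')}{\Theta_{|u'|}}.
\]
Suppose, by symmetry, that $\Theta_{|u|}\ge\Theta_{|u'|}$. Then $\bar\kappa(u,v)\gtrsim\bar\kappa(u',v)$ for all $v$, so $J(u,u')\gtrsim A(u')$. This applies to two roots and to the pair $(u,\sigma u)$, and proves \eqref{eq:R} and \eqref{eq:Eprime}.

\emph{Free case.} Condition \eqref{eq:R} is trivial. Now $h$ and $g$ are not bounded below, and we shall join $yx$ to $y$ through a third trajectory $yx'$. Fix $n\ge1$ and $y\in S^{n-1}$. For $v\in S^k$, put $H(v)=\prod_{i\le k\wedge(n-1)}h(y_i,v_i)$ and
\[
X(v)=\Theta_kH(v)\prod_{n<i\le k}g(v_i),\qquad Y(v)=\frac{\gamma(v)}{\gamma(y)}H(v)\prod_{k<i<n}g(y_i).
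\]
For $x\in S$, the symmetry of $h$ and the relation $\gamma(yx)\asymp\gamma(y)$ give
\[
\begin{array}{lll}
k<n:&\bar\kappa(y,v)=X\wedge\Theta_{n-1}Y,&\bar\kappa(yx,v)\asymp X\wedge g(x)\Theta_nY,\\[3pt]
k\ge n:&\bar\kappa(y,v)=g(v_n)X\wedge\Theta_{n-1}Y,\quad&\bar\kappa(yx,v)\asymp h(x,v_n)\,(X\wedge\Theta_nY).
\end{array}
\]
Define
\[
I_-(t)=\int_{|v|<n}X\wedge tY\,dv,\qquad I_+(t)=\int_{|v|\ge n}X\wedge tY\,dv .
\]
These functions are nondecreasing, and $I_\pm(ct)\ge cI_\pm(t)$ for $0\le c\le1$. When $k\ge n$, changing $v_n$ leaves $X$ unchanged and multiplies $Y$ by at most $L^4$. Hence, for every $\phi\ge0$ on $S$,
\[
\int_{|v|\ge n}\phi(v_n)\,(X\wedge tY)\,dv\asymp I_+(t)\int_S\phi(z)\,dz .
\]
It follows that $A(y)\lesssim I_-(\Theta_{n-1})+I_+(\Theta_{n-1})$ and $A(yx)\asymp I_-(g(x)\Theta_n)+I_+(\Theta_n)$. With $t_*=\Theta_{n-1}\wedge\Theta_n$, and since $g\le L$, we obtain
\begin{equation}\label{eq:minA}
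A(y)\wedge A(yx)\lesssim I_-(t_*)+I_+(t_*).
\end{equation}

We now choose $x'$. The function $h_2(x,x')=\int h(x,z)h(x',z)\,dz$ is a probability density in $x'$, bounded by $L$. It is therefore at least $1/2$ on a set of measure at least $1/(2L)$. Consequently the set
\[
N(x)=\{x':h_2(x,x')\ge1/2,\ g(x')\ge\delta\}
\]
has measure at least $1/(4L)$. For $x'\in N(x)$,
\[
\int h(x,z)\wedge h(x',z)\,dz\ge\frac{h_2(x,x')}{L}\ge\frac1{2L},\qquad
\int h(x',z)\wedge g(z)\wedge1\,dz\ge\frac\delta L\int_{g\ge\delta}h(x',z)\,dz\ge\frac{3\delta}{4L}.
\]
As $g(x')\ge\delta\ge\delta g(x)/L$, the formulas for $\bar\kappa$ now give
\[
J(yx,yx')\gtrsim I_-(g(x)\Theta_n)+I_+(\Theta_n)\asymp A(yx),\qquad
J(yx',y)\gtrsim I_-(t_*)+I_+(t_*).
\]
By \eqref{eq:minA}, both overlaps are $\gtrsim A(y)\wedge A(yx)$. Apply Lemma \ref{lem:overlap} to the two pairs and average over $x'\in N(x)$. This yields
\[
\bigl(A(y)\wedge A(yx)\bigr)\bigl(f(yx)-f(y)\bigr)^2\lesssim e(y)+e(yx)+\int_Se(yx')\,dx'.
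\]
Multiply by $\gamma(yx)$, which is comparable to $\gamma(y)$ and to $\gamma(yx')$, and integrate over $y\in\mathcal X$ and $x\in S$. The result is \eqref{eq:E}.
\end{proof}

\subsection{Convergence of the Hastings-Metropolis Algorithm}

\begin{thrm}\label{th:main}
Consider the free case under (H1)--(H2), or the conditioned case under (H1)--(H3).
\begin{enumerate}
\item There is a constant $K$, depending only on $L$ and $\delta$, such that for all $T\ge0$ and $0<\eps\le1/K$,
\[
K^{-1}\Lambda(\eps)\,e^{-K\eps T}\le d(T)\le K\bigl(\Lambda(\eps)+e^{-\eps T/K}\bigr).
\]
\item For every $u\in E$, we have $d_u(T)\to0$, and there is $c_u>0$ such that $d_u(T)\ge\frac12\Lambda(c_u/T)$ for $T\ge1$. For every moderate $\psi$,
\[
d_u(T)=O(\psi(T))\quad\Longleftrightarrow\quad\Lambda(1/t)=O(\psi(t)).
\]
In particular, if $t\mapsto\Lambda(1/t)$ is moderate, then $d_u(T)$ is of exact order $\Lambda(1/T)$.
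\item The kernel $\Gamma$ is geometrically ergodic if and only if $w$ is essentially bounded on $\mathcal X$.
\end{enumerate}
\end{thrm}
\begin{proof}
(1) The upper bound follows from Propositions \ref{prop:upper}, \ref{prop:pruning} and \ref{prop:edge}. For the lower bound, by Proposition \ref{prop:lower}(1), it suffices to find $F\subset\{A\le\eps\}$ with $\Lambda(\eps)/2\le\pi(F)\le1-1/L$. If $\Lambda(\eps)\le1/2$, take the whole set. Otherwise, note that the only possible atom of $\pi$ is $\varnothing$, of mass $P(o)\le1-1/L$. Take $F=\{\varnothing\}$ if this atom lies in $\{A\le\eps\}$ and has mass at least $1/2$. In the remaining case, take a subset of mass exactly $1/2$.

(2) Any two values of $\gamma$ on $S^k$ have ratio at most $L^{2k+1}$. Hence
\begin{equation}\label{eq:same}
a_k(v)\ge\Theta_kL^{-2k-1}\qquad(v\in S^k).
\end{equation}
So $A>0$ everywhere in the free case. The same is true in the conditioned case, where $\bar\kappa>0$. Thus $\Lambda(\eps)\to0$ as $\eps\to0$, and $d(T)\to0$ by (1).

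Fix $u\in E$ of length $n$. We claim that
\begin{equation}\label{eq:reg}
\bar\kappa(v,u)\le C_uA(v)\qquad\text{for all }v\in E.
\end{equation}
In the conditioned case, $\bar\kappa(v,u)\le C_n\bar\kappa(v,u')$ for all $u'\in S^n$, and we integrate over $u'\in S^n\cap E$. In the free case with $|v|<n$, we use \eqref{eq:same} and $\bar\kappa(v,u)\le L^n$. In the free case with $|v|\ge n$, we have for $u'\in S^n$
\[
\bar\kappa(v,u')=\min\{\Theta_n,\ t(v)\gamma(u')\}\prod_{i\le n}h(v_i,u_i'),
\]
where $t(v)$ does not depend on $u'$. Hence $\bar\kappa(v,u)\le L^{3n+1}a_n(v)$, which completes the proof of \eqref{eq:reg}.

By \eqref{eq:reg}, $M_u$ is finite. Proposition \ref{prop:lower}(2) gives $d_u(T)\to0$ and, together with Proposition \ref{prop:upper}, the implication from right to left. Proposition \ref{prop:lower}(3) applies to $F=\{A\le c_u/T\}$ for a small enough $c_u<A(u)$. This gives the lower bound, and with it the implication from left to right.

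(3) Let $A_*$ be the essential infimum of $A$ on $E$. If $A_*>0$, then (1) with $\eps<A_*$ and Proposition \ref{prop:lower}(2) give geometric ergodicity. The converse holds because $d_u(T)\ge(1-A(u))^T$ for $u\ne\varnothing$. It remains to compare $A_*$ with $w$.

In the free case, $A(u)\ge\bar\kappa(u,\varnothing)=\min\{\Theta_0,P(o)/w(u)\}$. In the conditioned case, the moves to $R$ give $A(u)\gtrsim\beta\min\{\Theta_1,1/w(u)\}$. So $A_*>0$ if $w$ is essentially bounded.

Conversely, bound $\bar\kappa(u,v)$ by the first term of its definition when $|v|>j$, and by the second when $|v|\le j$. This gives
\begin{equation}\label{eq:split}
A^0(u)\le\sum_{k>j}\Theta_k+\sup_{|v|\le j}\frac{\kappa(v,u)}{\gamma(u)}.
\end{equation}
In the free case with $A_*>0$, choose $j$ so that the sum is at most $A_*/2$. For $n>j$ and almost every $u\in S^n$, we get
\[
\tfrac12A_*\,\gamma(u)\le L^j\,\Theta_n\prod_{j<i\le n}g(u_i).
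\]
Taking $n=j+1$ shows that $g\ge g_*$ almost everywhere, for some $g_*>0$. Then $w\le2L^j/(A_*g_*^j)$ almost everywhere on $\{|u|>j\}$, and $w$ is also essentially bounded on $\{|u|\le j\}$.

When $g\ge1/L$, inequality \eqref{eq:split} gives directly
\begin{equation}\label{eq:split2}
A^0(u)\le\sum_{k>j}\Theta_k+L^{2j}/w(u).
\end{equation}
In the conditioned case, changing $u_1$ changes $w(u)$ by a bounded factor. So if $w$ is essentially unbounded on $\mathcal X$, it is essentially unbounded on $E_B$. Then $A\le A^0$ and \eqref{eq:split2} give $A_*=0$.
\end{proof}

Part (1) also covers rates that are not moderate. For example, if $-\log\Lambda(\eps)$ is of order $\eps^{-a}$ with $a>0$, the choice $\eps=T^{-1/(1+a)}$ shows that $-\log d(T)$ is of order $T^{a/(1+a)}$. Part (3) says that the criterion of \cite{MT} for the independent proposal $\kappa(\varnothing,\cdot)$ remains valid for every $h$.

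\begin{rmrk}
The upper bound on $h$ cannot be removed. Take $p\equiv1/2$ and $\Theta_k=2^{-k-1}$. Partition $S$ into sets $S_j$ of measure $2^{-j}$, $j\ge1$, and put $\eta_j=2^{-2^j}$. Let $h=\eta_{i\vee j}$ on $S_i\times S_j$ for $i\ne j$. On $S_j\times S_j$, let $h$ be the positive constant that makes it a transition density. Let $g=h(b,\cdot)$ with $b\in S_1$.

Proposals of unchanged length are always accepted, so $A(u)\ge2^{-|u|-1}$ and $\Lambda(\eps)\le2\eps$. For $j\ge2$, the set $\{u\ne\varnothing:u_1\in S_j\}$ has mass $2^{-j-1}$ and is entered with probability at most $\eta_j2^{-j}$ per step. Hence $d_\varnothing(T)\ge\sup_{j\ge2}2^{-j}(1/2-T\eta_j)$, which is at least of order $1/\log T$.
\end{rmrk}

\section{The Polynomial Exponent for Geometric Lengths}\label{sec:exponent}

We now take $\Theta_k=(1-\theta)\theta^k$ with $0<\theta<1$, which is the length law suggested in \cite{BBL}, and we assume $g\ge1/L$. Constants may now depend on $\theta$ and may change from line to line, but they never depend on $B$. We put $\Lambda^0(\eps)=\gamma(A^0\le\eps)$ and
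\[
W(u)=\prod_{i\le|u|}\frac{p(u_{i-1},u_i)}{\theta\,g(u_i)}\asymp w(u).
\]

\subsection{The Critical Parameter}

Let $Z_n$ be the essential supremum of $\prod_{i\le n}p(u_{i-1},u_i)/g(u_i)$ on $S^n$. By (H1), $Z_{n+k}/(Z_nZ_k)\in[L^{-2},L^2]$. Fekete's lemma, applied to $L^2Z_n$ and to $L^{-2}Z_n$, shows that
\begin{equation}\label{eq:thetac}
\theta_c=\lim_nZ_n^{1/n}\quad\text{exists, and}\quad L^{-2}\theta_c^n\le Z_n\le L^2\theta_c^n .
\end{equation}
Therefore $w$ is essentially bounded if and only if $\theta\ge\theta_c$.

For $s\in\mathbb R$, let $Q_s$ be the integral operator with kernel $Q_s(x,y)=p(x,y)^{1+s}(\theta g(y))^{-s}$. We use the following form of Jentzsch's theorem \cite{Birk}: on a probability space, a kernel lying between two positive constants has a positive eigenvalue with an eigenfunction lying between two positive constants. Let $\varrho(s)$ be this eigenvalue for $Q_s$. The next proposition follows from the classical Cram\'er-Lundberg change of measure.

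\begin{prpstn}\label{prop:cramer}
If $\theta<\theta_c$, there is a unique $\alpha_0>0$ with $\varrho(\alpha_0)=1$, and $\gamma(w\ge t)$ is of exact order $t^{-\alpha_0}$ as $t\to\infty$.
\end{prpstn}
\begin{proof}
We have $\varrho(s)=\lim_n(Q_s^n1(o))^{1/n}$. So $\log\varrho$ is convex by H\"older's inequality, and $\varrho(0)\le\rho<1$. By \eqref{eq:thetac}, there is $n$ such that $W\ge2L^2$ on a subset of $S^n$ of positive measure. Then $Q_s^n1\ge c\,2^s$ on $S$ for all $s\ge0$, with $c>0$ independent of $s$. Thus $\varrho(s)\to\infty$ as $s\to\infty$, and $\alpha_0$ exists and is unique.

Let $\phi$ be the eigenfunction for $\alpha_0$. Consider the non-absorbed chain started at $o$ with transition density $Q_{\alpha_0}(x,y)\phi(y)/\phi(x)$. Uniformly in $n$, its first $n$ points have a density comparable to $W(u)^{\alpha_0}\prod_{i\le n}p(u_{i-1},u_i)$. For $t>1$, the probability that $W$ stays below $t$ during $n$ steps of this chain is therefore $O(t^{\alpha_0}\rho^n)$. So $W$ reaches $[t,\infty)$ almost surely, and at the first such time it is comparable to $t$. Summing over the values of this time shows that, for the original chain, $W$ reaches $[t,\infty)$ before absorption with probability of exact order $t^{-\alpha_0}$. Absorption follows immediately with probability at least $1/L$, which proves the claim.
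\end{proof}

Assume $\theta<\theta_c$ until the end of Section \ref{subsec:tail}, and put $\eta=\log(1/\theta)/\log(L^2/\theta)$. The move to $\varnothing$, and \eqref{eq:split2} with $j=\lfloor\log w/\log(L^2/\theta)\rfloor$ when $w\ge1$, give $1\wedge w^{-1}\lesssim A^0\lesssim w^{-\eta}$. Hence there are $c,C>0$ such that, for small $\eps$,
\begin{equation}\label{eq:rough}
c\,\eps^{\alpha_0/\eta}\le\Lambda^0(\eps)\le C\eps^{\alpha_0}.
\end{equation}

\subsection{The Tail of the Acceptance Probability}\label{subsec:tail}

We show that $\Lambda^0$ has an exact exponent. First, moves to longer trajectories contribute at most a constant factor to $A^0$. For $k\ge n=|u|$, integrate each of the two terms defining $\bar\kappa(u,v)$ over $v_{n+1},\dots,v_k$, and use \eqref{eq:extend}. This gives
\begin{equation}\label{eq:long}
a_k(u)\le L\,(\theta\vee\rho)^{k-n}a_n(u).
\end{equation}
For $k\le n$, $v\in S^k$ and $s\in[0,1]$, define
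\begin{gather*}
\Xi_k(u,v)=\sum_{i\le k}\log\frac{p(v_{i-1},v_i)}{p(u_{i-1},u_i)}+\sum_{k<i\le n}\log\frac{\theta g(u_i)}{p(u_{i-1},u_i)},\\
z_k(u,s)=\theta^k\int_{S^k}e^{s\Xi_k(u,v)}\prod_{i\le k}h(u_i,v_i)\,dv .
\end{gather*}
The next lemma says that Chernoff's bound for $a_k$ is nearly sharp. The tilting argument is the one used for hypothesis testing in \cite{SGB}.

\begin{lmm}\label{lem:chernoff}
For $n=|u|\ge1$ and $0\le k\le n$,
\[
C^{-1}a_k(u)\le\min_{0\le s\le1}z_k(u,s)\le e^{C\sqrt n}\,a_k(u).
\]
\end{lmm}
\begin{proof}
Write $\Xi=\Xi_k(u,\cdot)$, and let $\mathbb E$ refer to the density $\prod_{i\le k}h(u_i,v_i)$. The Hastings-Metropolis ratio is $e^\Xi P(v_k)/P(u_n)$, so $a_k(u)\asymp\theta^k\,\mathbb E(1\wedge e^\Xi)$. The first inequality follows from $1\wedge e^\Xi\le e^{s\Xi}$.

Let $s$ attain the minimum, and let $\mathbb E_s$ refer to the law tilted by $e^{s\Xi}$. Then
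\[
\theta^k\,\mathbb E(1\wedge e^\Xi)=z_k(u,s)\,\mathbb E_se^{\chi(\Xi)},\qquad\chi(x)=\min\{-sx,(1-s)x\}.
\]
By optimality, $\mathbb E_s\Xi$ is zero if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. In each case $\chi(\mathbb E_s\Xi)=0$. Since $\chi$ is $1$-Lipschitz, Jensen's inequality gives $\mathbb E_se^{\chi(\Xi)}\ge\exp(-\sqrt{\operatorname{Var}_s\Xi})$.

It remains to bound the variance. The tilted density is proportional to $\prod_ih(u_i,v_i)p(v_{i-1},v_i)^s$. It describes an inhomogeneous Markov chain whose $i$th transition density has the form
\[
\frac{p(x,y)^s\phi_i(y)}{\int p(x,y')^s\phi_i(y')\,dy'}\ \ge\ L^{-2}\,\frac{\phi_i(y)}{\int\phi_i(y')\,dy'}
\]
for some $\phi_i\ge0$. Each transition therefore contracts oscillations by the factor $1-L^{-2}$. The variables $\xi_i=\log p(v_{i-1},v_i)$ are bounded, so $|\operatorname{Cov}_s(\xi_i,\xi_j)|\le C(1-L^{-2})^{|i-j|}$. Hence $\operatorname{Var}_s\Xi\le Cn$.
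\end{proof}

\begin{prpstn}\label{prop:alpha}
There is $\alpha\in[\alpha_0,\alpha_0/\eta]$ such that $\Lambda^0(\eps)=\eps^{\alpha+o(1)}$ as $\eps\to0$.
\end{prpstn}
\begin{proof}
The idea is to interleave $r$ trajectories with acceptance probability at most $\eps$, so as to obtain one with acceptance probability at most about $\eps^r$.

Fix $n\ge1$ and $\eps>0$, and put $m=\lceil\sqrt n\rceil$ and $\Lambda_n=\gamma(S^n\cap\{A^0\le\eps\})$. Cut $\{1,\dots,n\}$ into at most $m$ consecutive blocks of length at most $m$, with endpoints $0=k_0<k_1<\dots<k_l=n$.

Let $u\in S^n$ satisfy $A^0(u)\le\eps$. Since $|\Xi_k|\le Cn$, changing $s$ by at most $1/m$ multiplies $z_k(u,s)$ by at most $e^{Cm}$. So Lemma \ref{lem:chernoff} provides $s_0,\dots,s_l\in\{0,1/m,\dots,1\}$ such that
\begin{equation}\label{eq:type}
z_{k_j}(u,s_j)\le e^{Cm}\eps\qquad(0\le j\le l).
\end{equation}
By the pigeonhole principle, a single vector $(s_j)$ satisfies \eqref{eq:type} on a set $F\subset S^n$ with $\gamma(F)\ge(m+1)^{-m-1}\Lambda_n$.

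Given $u^1,\dots,u^r\in F$, form $U\in S^{rn}$ by listing their $r$ first blocks, then their $r$ second blocks, and so on. This is a permutation of coordinates, and at most $rm$ points receive a new predecessor. Hence
\[
\gamma(U)\ge e^{-Crm}\prod_{i=1}^r\gamma(u^i).
\]
The first $rk_j$ points of $U$ are exactly the first $k_j$ points of the $u^i$. In the integral defining $z_{rk_j}(U,s_j)$, write the variable as the same interleaving of $v^1,\dots,v^r\in S^{k_j}$. The product of the factors $h$ splits exactly, and $\Xi_{rk_j}$ differs from $\sum_i\Xi_{k_j}(u^i,v^i)$ by at most $Crm$. Thus
\[
z_{rk_j}(U,s_j)\le e^{Crm}\prod_{i=1}^rz_{k_j}(u^i,s_j)\le(e^{Cm}\eps)^r .
\]
Moreover $z_{k+1}(U,s)\le Cz_k(U,s)$, because $\Xi_{k+1}-\Xi_k$ is bounded. Every $k\le rn$ lies in some interval $[rk_j,rk_j+rm]$. By Lemma \ref{lem:chernoff}, $a_k(U)\le(e^{Cm}\eps)^r$ for all $k\le rn$. Summing over $k$ and using \eqref{eq:long}, we get $A^0(U)\le(e^{Cm}\eps)^r$ with a larger $C$. We have proved that, for every $r\ge1$,
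\begin{equation}\label{eq:super}
\Lambda^0\bigl((e^{Cm}\eps)^r\bigr)\ge\bigl(e^{-Cm\log(m+1)}\Lambda_n\bigr)^r .
\end{equation}

Let $\alpha=\liminf_{\eps\to0}\log\Lambda^0(\eps)/\log\eps$, which lies in $[\alpha_0,\alpha_0/\eta]$ by \eqref{eq:rough}. Let $\eps\to0$ along a sequence realizing this lower limit. We have $\gamma(|u|>N)\le\rho^N$ and $A^0(\varnothing)>0$. So there are lengths $1\le n=O(\log(1/\eps))$ with $\Lambda_n=\eps^{\alpha+o(1)}$, and for them $m\log(m+1)=o(\log(1/\eps))$. For each small $\eps$ in the sequence, let $r\to\infty$ in \eqref{eq:super}. As $\Lambda^0$ is monotone, we find
\[
\limsup_{\eps'\to0}\frac{\log\Lambda^0(\eps')}{\log\eps'}\le\frac{\log(1/\Lambda_n)+Cm\log(m+1)}{\log(1/\eps)-Cm}.
\]
The right side tends to $\alpha$ along the sequence.
\end{proof}

\begin{prpstn}\label{prop:cond}
In the conditioned case, $\gamma(E_B)\asymp\beta$, and $\Lambda(\beta\eps)=\eps^{\alpha+o(1)}$ as $\eps\to0$, uniformly in $B$.
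\end{prpstn}
\begin{proof}
The first claim follows from $\beta/L\le\gamma(E_B)\le\sum_{i\ge1}\rho^{i-1}L\beta$.

Under (H3), changing one point of $u$ or of $v$ changes $\gamma(u)$ and $\bar\kappa(u,v)$, and hence $A^0(u)$, by a bounded factor. So, for $1\le i\le k$, the part of $a_k(u)$ coming from $\{v_i\in B\}$ is comparable to $\beta a_k(u)$. Also $a_0\asymp1\wedge w^{-1}\asymp a_1$. With \eqref{eq:long}, we obtain on $E_B$
\[
\beta A^0(u)\lesssim A(u)\lesssim\beta\sum_kk\,a_k(u)\lesssim\beta\,|u|\,A^0(u).
\]
For the same reason, for $1\le i\le n$,
\[
C^{-1}\beta\,\gamma(|u|=n,\,A^0\le\eps/C)\le\gamma(|u|=n,\,u_i\in B,\,A^0\le\eps)\le C\beta\,\gamma(|u|=n,\,A^0\le C\eps).
\]
Use $i=1$ for a lower bound and sum over $i$ for an upper bound. For $\eps<A^0(\varnothing)$ and $N\ge1$, this gives
\[
C^{-1}\bigl(\Lambda^0(\eps/(CN))-\rho^N\bigr)\le\Lambda(\beta\eps)\le CN\bigl(\Lambda^0(C\eps)+\rho^N\bigr).
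\]
Take $N=\lceil(\log\eps)^2\rceil$ and apply Proposition \ref{prop:alpha}.
\end{proof}

\subsection{Geometric or Polynomial Convergence}

\begin{thrm}\label{th:exponent}
In the setting of Theorem \ref{th:main}, let $\Theta_k=(1-\theta)\theta^k$ and $g\ge1/L$.
\begin{enumerate}
\item If $\theta\ge\theta_c$, then $\Gamma$ is geometrically ergodic.
\item If $\theta<\theta_c$, then $\alpha=\sup\{s:\int(A^0)^{-s}\,d\gamma<\infty\}$ belongs to $[\alpha_0,\alpha_0/\eta]$, and
\[
d_u(T)=T^{-\alpha+o(1)}\qquad\text{for every }u\in E.
\]
In the conditioned case, with $\mathsf p=\gamma(E_B)$, we also have $d(T)=(\mathsf pT)^{-\alpha+o(1)}$ as $\mathsf pT\to\infty$, uniformly in $B$.
\item If $\theta<\theta_c$ and $h\equiv g\equiv1$, then in the free case $d_u(T)$ is of exact order $T^{-\alpha_0}$ for every $u$.
\end{enumerate}
\end{thrm}
\begin{proof}
Part (1) follows from \eqref{eq:thetac} and Theorem \ref{th:main}(3).

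In (2), the supremum equals the exponent of Proposition \ref{prop:alpha}. The statement on $d_u$ follows from Propositions \ref{prop:alpha} and \ref{prop:cond} and Theorem \ref{th:main}(2), with $\psi(t)=t^{-s}$ for $0<s<\alpha$. For the uniform statement, combine Proposition \ref{prop:cond} with Theorem \ref{th:main}(1), taking $\eps=1/T$ in the lower bound and $\eps=(\log(\beta T))^2/T$ in the upper bound.

In (3), $\kappa(v,u)=\kappa(\varnothing,u)$ for all $v$, so $A^0\asymp1\wedge w^{-1}$. We conclude by Proposition \ref{prop:cramer} and Theorem \ref{th:main}(2).
\end{proof}

\begin{rmrk}
Case (3) is the example given in \cite{BBL}. It is an independent sampler, and the result agrees with the bounds of \cite{ALPW1,DJKW}. For other $h$, the exponent $\alpha_0$, which is what regeneration through the move to $\varnothing$ gives, can be far from $\alpha$.

For instance, split $S$ into $S_1$ and $S_2$ of measures $1/4$ and $3/4$. Let $p(x,y)$ equal $2$ for $y\in S_1$ and $1/3$ for $y\in S_2$, and let $g\equiv1$. Then $\theta_c=2$, so no choice of $\theta$ gives geometric ergodicity. Also $\varrho(1)=13/(12\theta)>1$, so $\alpha_0<1$. Now take $h=1-\theta+\theta\sum_i\one_{S_i\times S_i}/\lambda(S_i)$. A proposal of the same length that keeps every point in its set $S_i$ is accepted, so $A^0(u)\ge(1-\theta)\theta^{2|u|}$. Therefore $\alpha\ge\log(4/3)/(2\log(1/\theta))$, which tends to infinity as $\theta\to1$.
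\end{rmrk}

\section{Application to the Monokinetic Particle Simulation}\label{sec:neutron}

The two models of \cite[Section 4]{BBL} do not satisfy (H1), and their instrumental kernels are not of the form studied above. Section \ref{sec:general} nevertheless applies to them.

\subsection{Description of the one and two-dimensional cases}

The particle starts at an interior point $x_0=o$ of a bounded domain $D$, in dimension one or two. A trajectory $x=(x_1,\dots,x_n)$, $n\ge1$, has Lebesgue density
\[
\gamma(x)=P(x_n)\prod_{i=1}^nq(x_{i-1},x_i)\prod_{i=1}^{n-1}(1-P(x_i)).
\]
The absorption probability $P$ equals $1$ outside $D$ and is constant on each medium of $D$.

Given $x$, the proposal $y$ is built point by point from $y_0=o$ until it is absorbed. For $i\le n$, the point $y_i$ is a perturbation of a centre specified below, with a fixed centred isotropic Gaussian density $\varphi$. If $x_i$ and $y_i$ lie in the same medium of $D$, the decision taken at $x_i$ (absorption or scattering) is reversed at $y_i$ with a probability $Q$ attached to that medium, and is copied otherwise. If they do not, absorption occurs with probability $P(y_i)$. After index $n$, the proposal follows the true dynamics.

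\emph{Dimension one.} Here $D=(b_-,b_+)$ is a single medium, $o=0$, and $q(x,\cdot)$ is a Gaussian density with mean $x$ and fixed variance. On $D$, either $P,Q\in(0,1)$ or $P=Q=0$. The centre for $y_i$ is $y_{i-1}+x_i-x_{i-1}$. For a level $t\in\mathbb R$, the set $E$ consists of the trajectories with $\gamma(x)>0$ and $\min_{i\ge1}x_i\le t$.

\emph{Dimension two.} Here $D$ is a square made of two media, with $P,Q\in(0,1)$ on each, as in the experiments of \cite{BBL}. Flights are isotropic, with a positive collision rate in each medium. From the explicit formula for $q$ in \cite[Section 4.4]{BBL}, we only need that $|x-y|\,q(x,y)$ lies between two positive constants on bounded sets. The centre for $y_i$ is $x_i$. Let $B$ be a closed disc of any positive radius around the centre of the detector, which is an interior point of $D$ other than $o$. The set $E$ consists of the trajectories with $0<\gamma(x)<\infty$ and $x_i\in B$ for some $i\ge1$.

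In both cases the target is $\pi=\gamma(\cdot\mid E)$.

\subsection{Rates of convergence}

\begin{thrm}\label{th:neutron}
Fix the level $t$, or the disc $B$.
\begin{enumerate}
\item In dimension one, there is $r<1$ such that $d_x(T)=O(r^T)$ for every $x\in E$.
\item In dimension two, for every $x\in E$ there are $c_x,C_x>0$ such that
\[
c_x/T\le d_x(T)\le C_x/T\qquad(T\ge1).
\]
\end{enumerate}
\end{thrm}

The order $1/T$ does not depend on the perturbation variance or on the probabilities $Q$. It comes from the singularity of $q(o,\cdot)$ at the source, which the Gaussian perturbation of the first collision does not reproduce.

\subsection{Proofs for Section \ref{sec:neutron}}

Constants may now depend on all the parameters, including the level. In dimension one, put $t_0=t\wedge b_-<0$ and $Y=[t_0-1,t_0]$. In dimension two, let $Y\subset B\cap D$ be a closed disc of positive radius that does not contain $o$. We regard the points of $Y$ as one-point trajectories. They belong to $E$, and $\gamma\asymp1$ on $Y$.

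\begin{lmm}\label{lem:neutron}
Uniformly over $y\in Y$ and over $x\in E$ with $x_1$ in a fixed bounded set,
\[
\bar\kappa(x,y)\gtrsim\min\{1,\ 1/q(o,x_1)\}.
\]
Moreover, $\sup_{v\in E}\kappa(v,x)\le C^{|x|}\prod_{i=2}^{|x|}\max\{1,q(x_{i-1},x_i)\}$ for every $x\in E$.
\end{lmm}
\begin{proof}
The density $\kappa(x,y)$ is $\varphi(y_1-x_1)$ times an absorption probability that is bounded below. So $\kappa(x,y)\gtrsim1$. Since $|y|=1$, the factors of $\kappa(y,x)$ with index $i\ge2$ are those of $\gamma(x)$. The probabilities of the decision at $x_1$ under these two laws are equal in dimension one and comparable in dimension two. Hence $\kappa(y,x)/\gamma(x)\asymp1/q(o,x_1)$, which proves the first claim.

For the second claim, $\kappa(v,x)$ is a product of probabilities and of one density for each point of $x$. This density is Gaussian for $i\le|v|$, and in particular for $i=1$. For $i>|v|$ it is $q(x_{i-1},x_i)$.
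\end{proof}

\begin{proof}[Proof of Theorem \ref{th:neutron}(1)]
Let $R=\{x\in E:x_1\ge t_0-2\}$. On $R$ we have $t_0-2\le x_1\le t\vee b_+$, so Lemma \ref{lem:neutron} gives $J\gtrsim1$ on $R\times R$.

A trajectory outside $R$ consists of a single point $x_1<t_0-2$, and we let $\sigma$ shift it by $1$. Every one-point proposal in $[x_1+1,x_1+2]$ is accepted from both $x$ and $\sigma x$, because $\varphi$ is symmetric and $q(0,\cdot)$ increases on the negative axis. Thus $J(x,\sigma x)\gtrsim1$. For $z<0$ we have $q(0,z-i)\le e^{-ci^2}q(0,z)$, so \eqref{eq:mass} holds with $\omega_i=e^{-ci^2}$.

Proposition \ref{prop:upper}, with $\zeta\equiv1$ and $\eps=1/2$, shows that $d(T)$ decreases geometrically. The overlap bounds also give $\inf_EA>0$. We conclude by Proposition \ref{prop:lower}(2), where $M_x<\infty$ by Lemma \ref{lem:neutron}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:neutron}(2)]
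For $x\in E$, the point $x_1$ belongs to the bounded set $D\cup B$. Take $R=E$ and $\zeta(x)=|x_1-o|>0$. Lemma \ref{lem:neutron} gives \eqref{eq:R}, and also $A(x)>0$ and $M_x<\infty$. Condition \eqref{eq:E} is void. Furthermore,
\[
\pi(\zeta\le\eps)\lesssim\int_{|z-o|\le\eps}\frac{dz}{|z-o|}\lesssim\eps .
\]
Propositions \ref{prop:upper} and \ref{prop:lower}(2), with $\psi(t)=1/t$, yield $d_x(T)=O(1/T)$.

For the lower bound, let $F_\eps=\{(v_1,v_2):0<|v_1-o|\le\eps,\ v_2\in Y\}$. For small $\eps$, this set is contained in $E$ and does not contain $x$. On it, $q(v_1,v_2)\asymp1$ and $\gamma(v)\asymp1/|v_1-o|$. So $\pi(F_\eps)\asymp\eps$. By Lemma \ref{lem:neutron}, for $v\in F_\eps$ and every $y\in E$,
\[
\bar\kappa(v,y)\le\frac{\gamma(y)\kappa(y,v)}{\gamma(v)}\lesssim\eps\,\gamma(y).
\]
Hence $A(v)\lesssim\eps$ and $\bar\kappa(v,x)\lesssim\eps\,\gamma(x)$ on $F_\eps$. Proposition \ref{prop:lower}(3), with $\eps$ a small multiple of $1/T$, completes the proof.
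\end{proof}

\section*{Conclusion}

The convergence theorem of \cite{BBL} has been strengthened into a two-sided estimate of the rate, valid for every length law and, under (H3), uniformly over the conditioning set. For these algorithms, a small acceptance probability is the only cause of slow convergence. This identifies the geometrically ergodic cases exactly. For geometric lengths outside these cases, it shows that an error $\eps$ at a level of probability $\mathsf p$ requires $\mathsf p^{-1}\eps^{-1/\alpha+o(1)}$ iterations. The same method gives the rates of the two algorithms implemented in \cite{BBL}.

Two questions remain open. For a general $h$, we have not expressed $\alpha$ through a single eigenvalue problem, nor removed the $o(1)$ from the exponent. It would also be useful to determine how the constants of Theorem \ref{th:neutron} depend on the level.

\end{document}
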